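# Trainability of Quantum Recurrent Embedding Neural Networks from Sign Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum recurrent embedding neural network (QRENN) of Jing, Huang, Shi, Zhang and Wang is a deep circuit designed to avoid barren plateaus. The original argument determines its dynamical Lie algebra and then integrates over the simple ideals. In this work, we give a one-page proof that needs neither step. The circuit splits into one block for each eigenvalue of the data, and sign flips show that different blocks have uncorrelated gradients. For the average defined in the original proof, which treats data points independently, we obtain the original variance bound with equality, and hence the absence of barren plateaus. When all data points share one parameter vector, we show that the unrestricted bound is false, and the same proof gives its exact replacement. The Lie algebra decomposition, with a corrected center, is proved separately in a few lines.

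## 1 Introduction

Quantum machine learning relies on parametrized circuits whose gradients are large enough to measure. Many deep circuits fail this test, because their gradient variance at a random initialization is exponentially small in the number of qubits. This is the *barren plateau* (BP) phenomenon [2]. The standard tool for diagnosing it is the *dynamical Lie algebra* (DLA), whose simple ideals each contribute one term to the variance [3, 4].

Jing et al. [1] applied this theory to the QRENN, in which a small trainable register controls the evolution of a data Hamiltonian. Their main theorem, Propositions 2 and 3 of [1], gives an inverse-polynomial gradient variance when the register has logarithmic size and the probe state has a large overlap with the eigenspaces of some data point. Their proof occupies Appendices C and D of [1]. It finds the DLA through a Cartan decomposition, explicit commutators and polynomial interpolation, and then applies and extends the variance formula of [3].

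Other work offers substitutes for parts of this route. Allcock et al. [5] construct direct powers of DLAs by commutator induction and a Vandermonde argument. Alcântara et al. [6] and Xie et al. [7] give variance formulas for general compact groups, which take an irreducible decomposition as input. Each of these routes still identifies an algebraic structure and then applies a general integration theorem. For a different model, based on multivariate quantum signal processing, Ref. [8] bounds the loss gradient while retaining the correlations caused by shared parameters. We know of no direct proof of the theorem of [1].

In this work, we prove the theorem from the invariance of Haar measure and the anticommutation of Pauli matrices. The key observation is that a processing gate can undo a data gate on one block while leaving a reflection on another. This reverses the sign of the covariance between the two blocks, so the covariance is zero. The complete proof is Appendix B. It uses no knowledge of the DLA, no Schur lemma, no Casimir operator and no variance formula from the literature.

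The ingredients have precedents. Reduction to eigenspaces is the starting point of quantum signal processing [9]. Our only lemma is an instance of Schur orthogonality, and its first step is the familiar twirl of [10, 11]. Reading second-order information directly from the generators is the idea behind quadratic symmetries [12, 13]. Separating Lie algebra elements by eigenvalues, as we do for the DLA, is standard in quantum control [14] and is related to the interpolation in [1, 5].

The exact formulas also show that some statements of [1] need correction. The main one concerns shared parameters, and we give each correction next to the relevant statement. Propositions 1–3 and Corollary 4 are numbered as in [1].

## 2 Preliminaries

**Notation.** Let $d=2^m\ge2$ and $D=d^2-1$. The traceless part of a $d\times d$ matrix is $A^\circ=A-\operatorname{Tr}(A)I/d$, and $\|\cdot\|$ is the Frobenius norm. Let $E_1,\dots,E_D$ be the non-identity $m$-qubit Pauli matrices divided by $\sqrt d$. They form an orthonormal basis of the traceless Hermitian matrices.

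**Barren plateau.** A parameter is free of BP if the variance of the corresponding derivative of the loss is at least $1/\operatorname{poly}(n)$. As in [1, 3], a *sufficiently deep* circuit is one whose segments before and after the differentiated gate are independent 2-designs on the dynamical group. The first two moments are then those of the *abstracted gradient*, in which both segments are Haar random. Ref. [1] neglects the design error $\epsilon$ in this replacement. We state our results in the same way and bound the error in Appendix C.

**Dynamical Lie algebras.** The DLA $\mathfrak g$ is the real Lie algebra generated by $i$ times the Hermitian generators of the circuit. The dynamical group is the closure of the group generated by the gates. For a simple ideal $\mathfrak h$ and a Hermitian $O$, we write $O_{\mathfrak h}$ for the orthogonal projection of $O$ onto $i\mathfrak h$. Its Killing norm is given by $\|O_{\mathfrak h}\|_K^2=\sum_j\|[O_{\mathfrak h},F_j]\|^2$, where $\{F_j\}$ is an orthonormal basis of $i\mathfrak h$.

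## 3 Supervised Learning with Controlled Data Embedding

### 3.1 The network and its blocks

The QRENN [1] acts on an $m$-qubit processing register and an $n$-qubit embedding register. On data $\boldsymbol x_q$ it applies

$$
\boldsymbol U_q=\prod_{t=1}^T\Big(e^{i\varphi_tP\otimes H_t(\boldsymbol x_q)}\prod_{l=1}^Le^{i\theta_{t,l}\Omega_l\otimes I}\Big),\qquad P=|c\rangle\langle c|.
$$

We keep the standing assumptions of [1]: the $i\Omega_l$ generate $\mathfrak{su}(d)$, and for each $q$ the Hermitian matrices $H_t(\boldsymbol x_q)$ commute. Thus

$$
H_t(\boldsymbol x_q)=\sum_{\lambda\in\Lambda_q}\lambda_t\Pi_{q,\lambda},
$$

where $\Lambda_q\subset\mathbb R^T$ is the joint spectrum and $\Pi_{q,\lambda}$ projects onto a joint eigenspace. Put $\Lambda=\bigcup_q\Lambda_q$, and set $\Pi_{q,\lambda}=0$ for $\lambda\notin\Lambda_q$. We also fix a unit vector $|v\rangle$ orthogonal to $|c\rangle$.

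Every segment of the circuit has the form

$$
\sum_\lambda U_\lambda\otimes\Pi_{q,\lambda},\tag{1}
$$

where the $d\times d$ *block* $U_\lambda$ is obtained by replacing each $H_t$ with the number $\lambda_t$. Let $G\subset\mathrm U(d)^\Lambda$ be the closure of the group generated by the tuples

$$
(e^{i\theta\Omega_l})_{\lambda\in\Lambda}\quad\text{and}\quad(e^{i\varphi\lambda_tP})_{\lambda\in\Lambda}.
$$

For each $q$, Eq. (1) is a continuous homomorphism from the compact group $G$ onto the dynamical group of $\boldsymbol x_q$. It therefore carries Haar measure to Haar measure.

### 3.2 The total loss and its averages

For a batch $\{(\boldsymbol x_q,y_q)\}_{q=1}^Q$ and an input state $\rho$, the total loss is

$$
\mathcal L=1-\frac1Q\sum_q\ell_q,\qquad\ell_q=\operatorname{Tr}(\boldsymbol U_q\rho\,\boldsymbol U_q^\dagger\boldsymbol M_q).
$$

The network of [1] measures the processing register, so $\boldsymbol M_q=M_{y_q}\otimes I$. We allow any state $\rho$ and any Hermitian measurement operator of the form

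$$
\boldsymbol M_q=\sum_\lambda M_{q,\lambda}\otimes\Pi_{q,\lambda}.
$$

This also covers all observables in $i\mathfrak g$, the class to which the integration lemma of [1] applies. Write $\rho_{q,\lambda}=\operatorname{Tr}_2[(I\otimes\Pi_{q,\lambda})\rho]$, where $\operatorname{Tr}_2$ traces out the embedding register.

Fix a parameter $\theta_{t,\mu}$, with generator $\Omega=\Omega_\mu$ and derivative $\partial$. In a sufficiently deep circuit, the segments before and after its gate are replaced by independent Haar elements $U,V\in G$. There are two ways to do this for a batch.

* The **independent average**, with variance $\operatorname{Var}_{\rm ind}$, draws a fresh pair $(U,V)$ for each $q$. This is the expectation defined in Appendix D.3 of [1], as a composition of one Haar average per data point.
* The **shared average**, with variance $\operatorname{Var}_{\rm sh}$, uses one pair for all $q$. It models a common parameter vector, as in training and as the notation $\operatorname{Var}_{\boldsymbol\theta,\boldsymbol\varphi}$ of [1] suggests.

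Ref. [1] does not distinguish the two, so we treat both.

### 3.3 Algebraic structure of the network

For this subsection, fix one data point and drop the index $q$.

> **Proposition 1.** The DLA of the QRENN is
> $$\mathfrak g=\mathfrak c\oplus\bigoplus_\lambda\mathfrak g_\lambda\simeq\mathfrak c\oplus\mathfrak{su}(2^m)^{\oplus r},\qquad\mathfrak g_\lambda=\mathfrak{su}(d)\otimes\Pi_\lambda,$$
> where $r$ is the number of joint eigenspaces and $\mathfrak c=\operatorname{span}_{\mathbb R}\{iI\otimes H_t\}_t$ is the center.

The proof, in Appendix A, splits the single operator $|c\rangle\langle v|\otimes I$ into eigenvectors of the data commutators. The trainability proof does not use this proposition.

Proposition 1 of [1] gives the center as the span of all $iI\otimes\Pi_\lambda$, which is too large in general. For traceless data every generator is traceless, so $iI\otimes I\notin\mathfrak g$. Our center agrees with the fixed-data case in Appendix C.2 of [1].

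## 4 Absence of Barren Plateaus

We first give the gradient statistics for an arbitrary input state. Let $\mathfrak g_{q,\lambda}=\mathfrak{su}(d)\otimes\Pi_{q,\lambda}$.

> **Proposition 2.** For a sufficiently deep QRENN, $\mathbb E[\partial\mathcal L]=0$ under either average. With $\kappa=2d\|\Omega\|^2/D^2$,
> $$\operatorname{Var}_{\rm ind}[\partial\mathcal L]=\frac\kappa{Q^2}\sum_\lambda\sum_q\|\rho_{q,\lambda}^\circ\otimes M_{q,\lambda}^\circ\|^2,\tag{2}$$
> $$\operatorname{Var}_{\rm sh}[\partial\mathcal L]=\frac\kappa{Q^2}\sum_\lambda\Big\|\sum_q\rho_{q,\lambda}^\circ\otimes M_{q,\lambda}^\circ\Big\|^2.\tag{3}$$
> In Lie algebraic notation, Eq. (2) reads
> $$\operatorname{Var}_{\rm ind}[\partial\mathcal L]=\frac1{Q^2}\sum_q\sum_{\lambda\in\Lambda_q}\frac{\|(\boldsymbol M_q)_{\mathfrak g_{q,\lambda}}\|^2\,\|\rho_{\mathfrak g_{q,\lambda}}\|^2\,\|(\Omega\otimes I)_{\mathfrak g_{q,\lambda}}\|_K^2}{(\dim\mathfrak g_{q,\lambda})^2}.\tag{4}$$

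Eq. (4) is the lower bound in Proposition 2 of [1], now with equality. For product inputs it is governed by the following quantity.

**Definition 1 (Joint eigenspace overlap [1]).** For an $n$-qubit probe state $\rho_n$, let

$$
w_q(\lambda)=\operatorname{Tr}(\Pi_{q,\lambda}\rho_n),\qquad R_q^2=\sum_\lambda w_q(\lambda)^2.
$$

Ref. [1] omits the term $\lambda=0$, so our lower bounds also hold with its definition. We call a batch *separated* if $w_p(\lambda)w_q(\lambda)=0$ for all $\lambda$ whenever $y_p\ne y_q$.

> **Proposition 3.** In Proposition 2, let $\rho=|\psi\rangle\langle\psi|\otimes\rho_n$ and $\boldsymbol M_q=M_{y_q}\otimes I$. Put
> $$\gamma=\frac{2\|\Omega\|^2}{(d-1)(d+1)^2}\ge\frac{\|\Omega\|^2}{d^3}.$$
> Then
> $$\operatorname{Var}_{\rm ind}[\partial\mathcal L]=\frac\gamma{Q^2}\sum_q\|M_{y_q}^\circ\|^2R_q^2,\qquad\operatorname{Var}_{\rm sh}[\partial\mathcal L]=\frac\gamma{Q^2}\sum_\lambda\Big\|\sum_qw_q(\lambda)M_{y_q}^\circ\Big\|^2.\tag{5}$$
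> Suppose that $m=O(\log n)$, $Q\le\operatorname{poly}(n)$, the norms $\|\Omega\|$ and $\|M_{y_q}^\circ\|$ are bounded below by a positive constant, and $R_q\ge1/\operatorname{poly}(n)$ for at least one $q$. Then
> $$\operatorname{Var}_{\rm ind}[\partial\mathcal L]\ge1/\operatorname{poly}(n).$$
> For a separated batch, $\operatorname{Var}_{\rm sh}[\partial\mathcal L]\ge\operatorname{Var}_{\rm ind}[\partial\mathcal L]$, so the same conclusion holds with shared parameters.

Both propositions are proved in Appendix B. The norm hypothesis of [1] on $M_{y_q}$ must be read as a hypothesis on its traceless part, since $M_{y_q}=I/2$ gives a constant loss. The calculation in Appendix D.2 of [1] does take the observable to be traceless.

**Shared parameters require a condition on the batch.** Take two data points with labels $0$ and $1$, measured by the operators used in [1],

$$
M_0=\tfrac12(I-Z^{\otimes m}),\qquad M_1=\tfrac12(I+Z^{\otimes m}).\tag{6}
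$$

In every slot, let their Hamiltonians be the Pauli matrices $Z$ and $Y$, respectively, on the first embedding qubit. Let the probe be $|+\rangle^{\otimes n}$. Both data points put weight $1/2$ on each of the eigenvalues $\pm1$, so $R_1^2=R_2^2=1/2$. However, $M_0+M_1=I$ gives

$$
\ell_1+\ell_2=\sum_{\lambda=\pm1}\tfrac12\langle\psi|U_\lambda^\dagger(M_0+M_1)U_\lambda|\psi\rangle=1.
$$

The loss equals $1/2$ at every depth and for all parameter values. Hence Propositions 2 and 3 of [1] are false if they are read with shared parameters and arbitrary batches. The step in [1] that fails under this reading discards the terms $p\ne q$ as traces of products of positive operators. Those operators are traceless projections, and here $M_0^\circ=-M_1^\circ$.

## 5 Application to Hamiltonian Classification

For the measurement (6) we have $\|M_y^\circ\|^2=d/4$, and Eq. (5) becomes

$$
\operatorname{Var}_{\rm sh}[\partial\mathcal L]=\frac{\gamma d}4\sum_\lambda\big(\bar w_1(\lambda)-\bar w_0(\lambda)\big)^2,\qquad\bar w_y=\frac1Q\sum_{q:\,y_q=y}w_q.
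$$

Take $m=O(\log n)$ and a Pauli generator $\Omega$. A sufficiently deep binary classifier with shared parameters is then free of BP *if and only if* the spectral weights of its two classes are at Euclidean distance at least $1/\operatorname{poly}(n)$.

Ref. [1] considers data $H_t(\boldsymbol x_q)=X_q$ in which one class is structured and the other consists of Hermitian generators of Haar random unitaries.

**Corollary 4.** In the setting of Eqs. (5) and (6), suppose that the structured class is nonempty and consists of Pauli matrices or other Hermitian involutions. Then, for any probe and under either average, almost surely over the data,

$$
\operatorname{Var}[\partial\mathcal L]\ge\frac{\|\Omega\|^2}{8d^2Q^2}.
$$

*Proof.* An involution has spectrum in $\{\pm1\}$, so $R_q^2\ge1/2$. A Haar unitary almost surely has no eigenvalue $e^{\pm i}$, so the batch is separated. Apply Proposition 3. ∎

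The corollary in [1] also lists random diagonal Hamiltonians, but that case fails in the design limit. The probe used there has all diagonal entries equal to $2^{-n}$, and the spectrum is almost surely simple, so $R_q^2=2^{-n}$. The Haar class has uniformly distributed eigenvectors, so $\mathbb E R_q^2=(1+\operatorname{Tr}\rho_n^2)/(2^n+1)\le2^{1-n}$. By convexity, both variances in Eq. (5) are at most $\frac{\gamma d}{4Q}\sum_qR_q^2$, whose mean over the data is at most $\gamma d\,2^{-n-1}$. This statement does not concern the finite-depth experiments of [1].

## 6 Concluding Remarks and Discussion

The trainability of the QRENN rests on two facts. Processing gates act universally and identically on all blocks, and data gates act differently on any two blocks. These facts determine every second moment of the gradient, including the correlations between data points, without a description of the dynamical group.

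Like [1], we assume the design property and do not bound the depth needed to reach it. The reflection in our proof takes evolution time $\pi/|\lambda_t-\nu_t|$, which suggests that nearby eigenvalues stay correlated for a long time. A finite-depth version of Eq. (5) would describe this regime and is a natural next step.

---

# Appendix

## A Dynamical Lie Algebra of the Network

**Proof of Proposition 1.** Let $N=|c\rangle\langle v|$. The complexification $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$ contains $\mathfrak{sl}(d)\otimes I$, and hence $N\otimes I=\sum_\lambda N\otimes\Pi_\lambda$. It is preserved by the maps $[P\otimes H_t,\cdot\,]$, and

$$
[P\otimes H_t,\,N\otimes\Pi_\lambda]=\lambda_t\,N\otimes\Pi_\lambda.
$$

Fix $\lambda$. We can remove each term $\nu\ne\lambda$ from the sum by applying $[P\otimes H_t,\cdot\,]-\nu_t$ for some $t$ with $\nu_t\ne\lambda_t$. Thus $N\otimes\Pi_\lambda\in\mathfrak g_{\mathbb C}$.

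The set $\{X\in\mathfrak{sl}(d):X\otimes\Pi_\lambda\in\mathfrak g_{\mathbb C}\}$ is therefore a nonzero ideal of the simple algebra $\mathfrak{sl}(d)$, so it is all of $\mathfrak{sl}(d)$. Taking skew-Hermitian elements gives $\mathfrak g_\lambda\subset\mathfrak g$. It follows that $iI\otimes H_t=d\,(iP-iP^\circ)\otimes H_t\in\mathfrak g$.

Conversely, $\mathfrak c\oplus\bigoplus_\lambda\mathfrak g_\lambda$ is an orthogonal sum of mutually commuting Lie algebras that contains all the generators. Its center is $\mathfrak c$, because $\mathfrak{su}(d)$ has trivial center. ∎

## B Proof of the Main Results on Gradient Statistics

### B.1 Different blocks are uncorrelated

**Lemma S1.** Let $U$ be Haar random in $G$, let $\lambda,\nu\in\Lambda$, and let $A,B,X,Y$ be traceless Hermitian $d\times d$ matrices. Then $\mathbb E\operatorname{Tr}(XU_\lambda AU_\lambda^\dagger)=0$, and

$$
C(X,Y):=\mathbb E\big[\operatorname{Tr}(XU_\lambda AU_\lambda^\dagger)\operatorname{Tr}(YU_\nu BU_\nu^\dagger)\big]=\delta_{\lambda\nu}\frac{\operatorname{Tr}(AB)\operatorname{Tr}(XY)}D.
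$$

*Proof.* Replacing $U$ by $gU$ shows that

$$
C(X,Y)=C(g_\lambda^\dagger Xg_\lambda,\;g_\nu^\dagger Yg_\nu)\qquad(g\in G).\tag{S1}
$$

The processing gates generate $\mathrm{SU}(d)$, and phases cancel under conjugation. So we may take $g_\lambda=g_\nu=W$ for any unitary $W$.

A Pauli matrix $W$ that anticommutes with $E_j$ reverses the sign of $\operatorname{Tr}(E_jU_\lambda AU_\lambda^\dagger)$, so the mean is zero. For $j\ne k$, a Pauli matrix that anticommutes with $E_jE_k$ flips exactly one of $E_j$ and $E_k$, so $C(E_j,E_k)=0$. All $E_j$ have the same spectrum and are thus unitarily conjugate, so $C(E_j,E_j)=\beta$ does not depend on $j$. Therefore $C(X,Y)=\beta\operatorname{Tr}(XY)$.

If $\lambda=\nu$, Parseval's identity gives $D\beta=\sum_jC(E_j,E_j)=\operatorname{Tr}(AB)$.

If $\lambda\ne\nu$, choose $t$ with $\lambda_t\ne\nu_t$ and put $\varphi=\pi/(\lambda_t-\nu_t)$. In Eq. (S1), use the $t$-th data gate with angle $\varphi$, followed by $W=e^{-i\varphi\nu_tP}$. Then $g_\nu=I$ and $g_\lambda=e^{i\pi P}=I-2P$. This reflection sends $X=|c\rangle\langle v|+|v\rangle\langle c|$ to $-X$. Hence $C(X,X)=-C(X,X)$, and $\beta=0$. ∎

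### B.2 Gradient statistics of the total loss

**Proof of Proposition 2.** By Eq. (1), $\partial\ell_q=\sum_\lambda f_{q,\lambda}$, where

$$
f_{q,\lambda}=\operatorname{Tr}\big(i[\Omega,U_\lambda\rho_{q,\lambda}U_\lambda^\dagger]\;V_\lambda^\dagger M_{q,\lambda}V_\lambda\big).
$$

The identity parts of $\rho_{q,\lambda}$ and $M_{q,\lambda}$ contribute nothing. With the real numbers $\omega_{jk}=\operatorname{Tr}(i[\Omega,E_j]E_k)$, we get

$$
f_{q,\lambda}=\sum_{j,k}\omega_{jk}\operatorname{Tr}(E_jU_\lambda\rho_{q,\lambda}^\circ U_\lambda^\dagger)\operatorname{Tr}(E_kV_\lambda^\dagger M_{q,\lambda}^\circ V_\lambda).
$$

Apply Lemma S1 to the independent Haar elements $U$ and $V^{-1}$. It gives $\mathbb Ef_{q,\lambda}=0$ and, when $p$ and $q$ use the same pair $(U,V)$,

$$
\mathbb E[f_{p,\lambda}f_{q,\nu}]=\delta_{\lambda\nu}\frac{\sum_{j,k}\omega_{jk}^2}{D^2}\operatorname{Tr}(\rho_{p,\lambda}^\circ\rho_{q,\lambda}^\circ)\operatorname{Tr}(M_{p,\lambda}^\circ M_{q,\lambda}^\circ).\tag{S2}
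$$

To evaluate the constant, expand $\Omega$ in the basis $\{E_k\}$. For fixed $j$, the nonzero commutators $[E_k,E_j]=2E_kE_j$ are orthogonal and have squared norm $4/d$. Each $E_k$ anticommutes with $d^2/2$ of the $E_j$. Hence

$$
\sum_{j,k}\omega_{jk}^2=\sum_j\|[\Omega,E_j]\|^2=2d\|\Omega\|^2=\kappa D^2.\tag{S3}
$$

Summing Eq. (S2) over $p,q,\lambda,\nu$ and dividing by $Q^2$ gives Eq. (3). Under the independent average, the terms $p\ne q$ vanish because their factors are independent and have mean zero. This gives Eq. (2).

Eq. (4) is a change of notation. Let $\chi=\operatorname{Tr}\Pi_{q,\lambda}$. In the orthonormal basis $E_j\otimes\Pi_{q,\lambda}/\sqrt\chi$ of the $D$-dimensional space $i\mathfrak g_{q,\lambda}$, the projections of $\boldsymbol M_q$ and $\rho$ have coordinates $\sqrt\chi\operatorname{Tr}(E_jM_{q,\lambda})$ and $\operatorname{Tr}(E_j\rho_{q,\lambda})/\sqrt\chi$. The product of their squared norms is thus $\|M_{q,\lambda}^\circ\|^2\|\rho_{q,\lambda}^\circ\|^2$. The projection of $\Omega\otimes I$ is $\Omega\otimes\Pi_{q,\lambda}$, and its squared Killing norm is the sum in Eq. (S3). ∎

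### B.3 Local labeling measurements

**Proof of Proposition 3.** Here $\rho_{q,\lambda}=w_q(\lambda)|\psi\rangle\langle\psi|$ and $M_{q,\lambda}=M_{y_q}$. Since $\|(|\psi\rangle\langle\psi|)^\circ\|^2=1-1/d$ and $\kappa(1-1/d)=\gamma$, Eqs. (2) and (3) become Eq. (5). Keeping a single $q$ gives

$$
\operatorname{Var}_{\rm ind}[\partial\mathcal L]\ge\frac{\|\Omega\|^2\|M_{y_q}^\circ\|^2R_q^2}{8^mQ^2},\tag{S4}
$$

which is at least $1/\operatorname{poly}(n)$ under the stated hypotheses. In a separated batch, all data with $w_q(\lambda)>0$ for a given $\lambda$ have the same label. The inequality $(\sum_qw_q(\lambda))^2\ge\sum_qw_q(\lambda)^2$ then gives $\operatorname{Var}_{\rm sh}\ge\operatorname{Var}_{\rm ind}$. ∎

## C Approximate Designs

The design error is controlled by a standard Hölder estimate, as in [7]. Let $0\le\boldsymbol M_q\le I$. For each of the two independent circuit segments, let $\Phi_{pq}^\mp$ be the average of conjugation by the tensor product of that segment on data $p$ and on data $q$. Suppose that these channels are within $\epsilon\le1$ of their ideal values for the chosen average, in the norm induced by the trace norm. For the independent average only $p=q$ is needed, since the other covariances vanish.

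The map $\Delta=i[\Omega\otimes I,\cdot\,]$ has induced norm at most $2\|\Omega\|_\infty$, also when tensored with the identity map. Moreover,

$$
\mathbb E[\partial\ell_p\,\partial\ell_q]=\operatorname{Tr}\big[(\boldsymbol M_p\otimes\boldsymbol M_q)\;\Phi_{pq}^+\circ(\Delta\otimes\Delta)\circ\Phi_{pq}^-(\rho\otimes\rho)\big].
$$

Replacing the two channels by their ideal values, one at a time, changes this by at most $8\epsilon\|\Omega\|_\infty^2$. The same argument with $\boldsymbol M_q\otimes I$ and $\Delta\otimes\mathrm{id}$ gives $|\mathbb E\,\partial\ell_q|\le4\epsilon\|\Omega\|_\infty$. The variance of $\partial\mathcal L$ therefore differs from its ideal value by at most $24\epsilon\|\Omega\|_\infty^2$.

Since $\|\Omega\|_\infty\le\|\Omega\|$, at least half of the bound (S4) remains whenever

$$
\epsilon\le\frac{\|M_{y_q}^\circ\|^2R_q^2}{48\cdot8^mQ^2}.
$$

An inverse-polynomial design error thus suffices for the lower bounds of Proposition 3.
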